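# Learning to Incentivize with Exact Truthfulness: Optimal Regret for Output Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester who pays crowd workers for agreeing with one another needs the distribution of their effort costs in order to set the bonus. Liu and Chen (2016) learn it from the cost reports of forward-looking workers, with regret $O(T^{2/3}\log T)$ over $T$ tasks at an approximate equilibrium. For any $N\ge3$ workers, we give a mechanism with bounded nonnegative payments in which truthful reporting is an exact equilibrium, simultaneously for all cost distributions. Its regret is $O(T^{1/3})$, $O(T^{2/5})$ or $O(T^{1/2})$ according to whether the accuracy of a worker without effort is above, at or below an explicit critical value $p_N^*\le 1/2+1/\sqrt{2N}$. We prove matching lower bounds in all three regimes for mechanisms in which strategies do not depend on the cost distribution. If only shortfalls from the benchmark are counted, a variant has regret $O(\log T)$.

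## 1 Introduction

Answers collected from a crowd often cannot be checked. Output agreement deals with this by paying a bonus to a worker whose answer matches those of his peers. When good answers take effort, the size of the bonus decides how many workers make that effort. The best bonus therefore depends on a cost distribution that the requester may not know.

Liu and Chen [2016] posed the problem of learning this bonus from returning workers, who understand that today's cost report affects tomorrow's payments. Their main result is a sequential mechanism with regret $O(T^{2/3}\log T)$. Its equilibrium is approximate: the guarantee allows a deviating worker to gain $O(T^{1/3})$ in total, and reported costs are only close to the true ones.

In this paper we make the equilibrium exact and determine the optimal regret, for the same workers, benchmark and regret measure. Write $P_L$ and $P_H$ for a worker's accuracy without and with effort. Our contributions are the following.

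- For $N\ge3$, we design a mechanism in which reporting costs and answers truthfully is a perfect Bayesian equilibrium, and misreporting a cost is strictly harmful. Workers need not know the cost distribution (Theorem 4.1).
- Its regret is $O(\sqrt T)$ for every continuous cost distribution. Under Liu and Chen's concavity assumption, it is $O(T^{2/5})$ if $P_L=p_N^*$ and $O(T^{1/3})$ if $P_L>p_N^*$ (Theorem 4.3). The last case holds whenever $N>1/(2(P_L-1/2)^2)$.
- All three rates are optimal up to constant factors, provided the cost bound is at least $(P_H-P_L)^2$ (Theorem 4.4).
- Liu and Chen's regret counts deviations from the benchmark in both directions. Counting only shortfalls, we obtain $O(\log T)$ when $P_H<1$ (Theorem 4.5).

### 1.1 Related work

Costly effort entered peer prediction with Dasgupta and Ghosh [2013] and Witkowski et al. [2013], where the cost is known. Liu and Chen [2016] is the closest work to ours. Their sequel [2017] dispenses with cost reports, and obtains an exact equilibrium with regret $\tilde O(T^{3/4})$ for Dasgupta–Ghosh payments by splitting the crowd in two. Han et al. [2025] obtain regret $\tilde O(N\sqrt T)$ in a different problem, with myopic agents, a fixed cost and an unknown signal distribution. We know of no earlier improvement on $T^{2/3}\log T$ for the present problem, and of no lower bound.

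Several of our tools are borrowed. Setting each agent's terms from other agents' reports appears in Liu and Chen [2016] and, for auctions, in Kanoria and Nazerzadeh [2021]. Random thresholds for eliciting costs go back to Becker, DeGroot and Marschak [1964], and Liu and Chen use them too. Our unbiased estimators are of the kind used in Bernoulli factories [Mossel and Peres, 2005], which Dughmi et al. [2017] applied to exact incentive compatibility. Fast rates from curvature are the cube-root phenomenon of Kim and Pollard [1990], which Huang, Mansour and Roughgarden [2015] found in pricing.

*Caveats:* Our main mechanism announces a formula for each bonus and settles the amount $O(\log T)$ rounds later. Proposition 4.6 gives $O(\sqrt T)$ regret without this delay. It also covers $N=2$, but only with payments that may be negative. As in Liu and Chen [2016], collusive equilibria remain. Our lower bounds require that strategies not depend on the cost distribution. Some such condition is necessary: if workers know the distribution, asking them for the best bonus and following the majority has a zero-regret equilibrium, alongside one for every other bonus.

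## 2 Problem formulation

### 2.1 Mechanisms

The same $N$ workers answer one binary task in each round $t=1,\dots,T$. Unless stated otherwise, $N\ge3$. Each receives a base payment $b$ per task. In *group output agreement* (GA) with bonus $B$, a worker also receives $B$ if his answer equals the majority answer of the other $N-1$ workers, or if they are tied. A sequential mechanism may ask for costs and adapt its payments to the reports.

### 2.2 Agent models

In round $t$, worker $i$ privately learns his cost of effort $c_i(t)$. Costs are i.i.d. with a continuous cdf $F$ on $[0,c_{\max}]$. Liu and Chen assume that $F$ is strictly concave; we say explicitly where we use concavity.

A worker's label is correct with probability $P_H$ if he exerts effort and $P_L$ otherwise, independently of everything else. Here $1/2<P_L<P_H\le1$. He chooses whether to submit the label or flip it. He maximizes his expected total payment minus effort costs, without discounting. The requester knows $P_L$, $P_H$ and $c_{\max}$, but not $F$.

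An answer that is correct with probability $p$ has *bias* $2p-1$. Put
$$\Delta=P_H-P_L,\qquad x_L=2P_L-1,\qquad x_H=2P_H-1,\qquad x(q)=x_L+2\Delta q .$$
Thus $x(q)$ is the bias of a truthful worker who exerts effort with probability $q$.

### 2.3 Requester model

The requester aggregates answers by majority vote, breaking ties with a fair coin. Her utility from a task is the indicator that the vote is correct, minus all payments for that task. Let $U_t$ be the expected utility from task $t$ given everything before round $t$. Let $U^*$ be her utility in the symmetric truthful equilibrium of GA with the best bonus for $F$. As in Liu and Chen [2016], the regret is
$$R(T)=\sum_{t=1}^T E\,|U_t-U^*| .$$
We use exact majority probabilities throughout, in place of their Chernoff approximations.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $N,P_L,P_H,c_{\max}$, and never on $F$ or $T$. The same holds for the positive constants $K,\lambda$, which may change from line to line.

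## 3 Optimal bonus strategy with known cost distribution

### 3.1 Equilibrium characterization

Consider $n$ independent answers of bias $x$. Let $\tau_n(x)$ be the probability of a tie. Let $g_n(x)$ be their *advantage*: the probability that a strict majority is right, minus the probability that a strict majority is wrong.

Suppose the other workers are truthful and exert effort when their cost is at most $\theta$. Put $q=F(\theta)$ and $x=x(q)$. An answer of bias $z$ wins the GA bonus with probability $(1+\tau_{N-1}+zg_{N-1})/2$, so effort is worth $B\Delta g_{N-1}$. The smallest bonus that makes $\theta$ an equilibrium threshold is therefore $\theta/(\Delta g_{N-1})$. Hence $U^*=\max_\theta U(\theta)$, where
$$U(\theta)=A(F(\theta))-\theta H(F(\theta))-bN, \tag{1}$$
$$A(q)=\frac{1+g_N(x(q))}2,\qquad H(q)=\frac N{2\Delta}\,\eta(x(q)),\qquad \eta(x)=x+\frac{1+\tau_{N-1}(x)}{g_{N-1}(x)} .$$

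Suppose instead that a worker is paid for agreeing with a strict majority of only $N-2$ peers. The same calculation replaces $H$ by
$$H_0(q)=\frac N{2\Delta}\Big(x+\frac{1-\tau_{N-2}(x)}{g_{N-2}(x)}\Big),\qquad x=x(q).$$
Write $U_0$ for (1) with $H_0$ in place of $H$. Our first lemma shows that leaving out one peer in this way costs nothing.

**Lemma 3.1.** *$H-H_0=W/Q$, where $Q(q)=g_{N-1}(x(q))\,g_{N-2}(x(q))$ and $W$ is a polynomial that is positive whenever $0<x(q)<1$.*

### 3.2 Optimal solution for the requester

The difficulty of learning depends on how sharply $U$ falls away from its maximum. This changes at a critical accuracy. Let $d=\lfloor (N-1)/2\rfloor$ and
$$\Psi(x)=\Big(\log\frac{(1-x^2)^d}{\eta(x)^2}\Big)' .$$

**Lemma 3.2.** *$\Psi$ has a unique zero $x_N^*$ in $(0,1)$. It is positive to the left of this zero and negative to the right. The critical accuracy $p_N^*:=(1+x_N^*)/2$ satisfies $p_N^*\le 1/2+1/\sqrt{2N}$.*

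For example, $x_3^*=\sqrt{3/7}$ and $p_3^*\approx0.827$.

For concave $F$, the quantile function $C(q)=\min\{c\ge0:F(c)\ge q\}$ is convex. Let $q^*$ maximize $u(q)=U(C(q))$, and put
$$\Gamma(q)=u(q^*)-u(q),\qquad a=A'(q^*),\qquad \sigma(q)=A'(q)-C(q)H'(q).$$
The function $\sigma$ is the sensitivity of (1) to an error in $F$.

**Lemma 3.3.** *Let $F$ be concave and $P_L\ge p_N^*$. Set $\kappa=2$ if $P_L>p_N^*$ and $\kappa=3$ if $P_L=p_N^*$. For all $q\in[0,1]$,*
$$a|q-q^*|^\kappa\lesssim\Gamma(q),\qquad |\sigma(q^*)|\lesssim a,\qquad |\sigma(q)-\sigma(q^*)|\lesssim a|q-q^*|+\sqrt{\Gamma(q)} .$$

## 4 Learning the optimal bonus strategy

There are two obstacles to an exact equilibrium. First, even if a worker's reports do not affect his own bonus, they affect the effort of his peers and hence his chance of agreeing with them. We compare him only with peers whose thresholds are at least his own, and add noise to cancel their extra effort. Second, the bonus that induces a given threshold depends on $F$. We use a random bonus whose expected incentive is exactly right for every $F$.

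### 4.1 The mechanism (`EX_Crowd`)

Given $n$ reports with empirical cdf $\hat F$, the *empirical threshold* is the smallest maximizer of $A(\hat F(\theta))-\theta H(\hat F(\theta))$. It is either $0$ or one of the reports. For $n=0$ we take it to be $0$. Let $\bar B=c_{\max}/(\Delta x_L)$, and let $m=\lceil K\log T\rceil$ with $K$ large enough.

**Mechanism 1 (`EX_Crowd`).** In each round $t$:

1. Let $\theta_1$ be the empirical threshold of worker 2's past reports, and $\theta_2$ that of worker 1's. Set $\theta_i=\max\{\theta_1,\theta_2\}$ for $i\ge3$. Announce the thresholds.
2. Each worker privately reports a cost $\tilde c_i(t)\in[0,c_{\max}]$.
3. With probability $1/T$, announce a *test round* and a uniformly random $\theta\in[0,c_{\max}]$. Otherwise announce a *regular round*. Collect the answers.
4. In a regular round, let $o\in\{1,2\}$ be a worker with the lowest threshold. Worker $i$'s *panel* is $S_i=\{3,\dots,N\}$ if $i\le2$, and $S_i=\{1,\dots,N\}\setminus\{i,o\}$ otherwise. Copy the answer of each $j\in S_i$. If $\theta_i<\tilde c_j(t)\le\theta_j$, flip the copy independently with probability $(1-x_L/x_H)/2$. Worker $i$ earns the bonus $B_i(t)$ of (2) if he agrees with a strict majority of the copies. He also earns a rebate $Z_i(t)\ge0$.
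5. In a test round, compare $i$ with a fixed peer $j$. Put $x_j=x_H$ if $\tilde c_j(t)\le\theta$, and $x_j=x_L$ otherwise. If $\tilde c_i(t)\le\theta$, worker $i$ earns $\bar B$ for agreeing with $j$. Otherwise he earns $\bar B(1+x_Hx_j)/2-\theta$, whatever his answer.

Nothing about a round's reports is disclosed before its answers are collected. The requester's majority vote uses the original answers.

**The bonus.** Fix $i$ and $t$. For $s\ge t$, let $\gamma_s$ be the advantage that $S_i$ would have if each member $j$ had bias $x_H$ when $\tilde c_j(s)\le\theta_i$, and $x_L$ otherwise. Here $S_i$ and $\theta_i$ are those of round $t$. With $k=\min\{m,T-t\}$ and $\Pi_l=\prod_{s=1}^l(1-\gamma_{t+s})$, set
$$B_i(t)=\frac{\theta_i}{\Delta}\Big(\sum_{l=0}^{k-1}\Pi_l+\frac{\Pi_k}{\gamma_t}\Big). \tag{2}$$

**The rebate.** Write $q_i=F(\theta_i)$, $q_+=\max\{q_1,q_2\}$ and $q_-=\min\{q_1,q_2\}$. Since $A$ is concave (Appendix A),
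$$D:=\tfrac1N\big[A(q_+)+A'(q_+)(q_--q_+)-A(q_-)\big]\ge0 .$$
For $t\le T-m$, Appendix C constructs a bounded $Z_i(t)\ge0$ from the next $m$ reports of a worker other than $i$. When those reports are truthful, its mean is
$$\tfrac1N\,\theta_i\,(H-H_0)(q_i)+D\cdot\mathbf 1\{i=3\}+O(1/T). \tag{3}$$
For $i\ne3$, the only threshold it uses is $\theta_i$. For $t>T-m$ we set $Z_i(t)=0$.

**Remarks:** 1. The smaller panels and unequal thresholds save the requester something relative to GA. The rebates return these savings, because $R(T)$ also penalizes exceeding the benchmark. 2. Test rounds serve only to make truthful cost reports strictly optimal.

### 4.2 Equilibrium analysis for (`EX_Crowd`)

The *honest strategy* reports the true cost and never flips a label. It exerts effort in a regular round if and only if $c_i(t)\le\theta_i$, and in a test round if and only if $\tilde c_i(t)\le\theta$. It does not depend on $F$.

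**Theorem 4.1.** *For every $F$, the honest strategies form a perfect Bayesian equilibrium of (`EX_Crowd`). A worker who deviates alone loses at least $\sum_t E(\tilde c_i(t)-c_i(t))^2/(2Tc_{\max})$ in expectation. Whatever the workers do, each is paid between $b$ and $b+O(1)$ for each task.*

### 4.3 Performance of (`EX_Crowd`)

At this equilibrium, the requester's problem reduces to choosing a threshold from true cost samples.

**Lemma 4.2.** *Under honest play, $U_t=\frac1N\sum_iU(\theta_i)+e_t$ with $\sum_t|e_t|=O(\log T)$. Without rebates, $U_t\ge\frac1N\sum_iU_0(\theta_i)-|e_t'|$ with $\sum_t|e'_t|=O(1)$. These statements and Theorem 4.1 remain true with any other rule in place of the empirical threshold.*

Define
$$\alpha=\begin{cases}1/3,&P_L>p_N^*,\\ 2/5,&P_L=p_N^*,\\ 1/2,&P_L<p_N^*.\end{cases}$$

**Theorem 4.3.** *At the honest equilibrium of (`EX_Crowd`), $R(T)=O(\sqrt T)$ for every continuous $F$, and $R(T)=O(T^\alpha)$ for every concave $F$.*

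The matching lower bound allows arbitrary messages, negative payments and delayed payments.

**Theorem 4.4.** *Let $c_{\max}\ge\Delta^2$. For each $T$, take any mechanism and any strategy profile, neither depending on $F$. Suppose the requester's realized utility from each task is at most $M_T$ in absolute value and is determined within $m_T$ further rounds, where $M_T(m_T+1)=o(T^{1/3})$. Then for all large $T$ there is a strictly concave $F$ with $R(T)=\Omega(T^\alpha)$.*

(`EX_Crowd`) has $M_T=O(1)$ for fixed $b$ and $m_T=O(\log T)$, so the minimax regret in this class is $\Theta(T^\alpha)$. By Lemma 4.2, the lower bound also applies to the cumulative loss $\sum_tE[U^*-U(\hat\theta_t)]$ of any rule that picks a GA threshold $\hat\theta_t$ from $t-1$ true costs.

A requester who is content to exceed the benchmark can keep the rebates. The savings then pay for almost all of the learning.

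**Theorem 4.5.** *Let $P_H<1$. Run (`EX_Crowd`) without rebates, and compute empirical thresholds with $(H+H_0)/2$ in place of $H$. Theorem 4.1 still holds, and for every continuous $F$,*
$$\sum_{t=1}^TE\,(U^*-U_t)_+=O(\log T).$$

Finally, two variants remove the delay and the need for a third worker.

**Proposition 4.6.** *Regret $O(\sqrt T)$ is attainable at an exact equilibrium, with no delayed payments, in each of the following cases.*

- *(a) $N\ge3$, and $F$ is concave and known to the workers. Bonuses are posted in advance and all payments are at least $b$.*
- *(b) $N=2$, and bounded negative payments are allowed.*

## 5 Conclusion

With three or more workers, the effort threshold of output agreement can be learned from exactly truthful cost reports at the optimal statistical rate. That rate changes from $\sqrt T$ to $T^{1/3}$ at a critical accuracy that tends to $1/2$ as the crowd grows. We leave open whether two workers suffice with nonnegative payments, and whether collusive equilibria can be removed at the same rates.

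# Appendices

## A Proofs for Lemmas 3.1 and 3.2

Let $\beta_j=\binom{2j}{j}4^{-j}$, which is at most $1/2$ for $j\ge1$. We have $g_1(x)=x$ and $\tau_n=0$ for odd $n$. For $j\ge1$ we use the standard binomial identities
$$\tau_{2j}=\beta_j(1-x^2)^j,\qquad g_{2j}=g_{2j-1},\qquad g_{2j+1}=g_{2j}+x\tau_{2j},\qquad g_{2j+1}'=(2j+1)\tau_{2j}.$$
Thus each $g_n$ is increasing and concave on $[0,1]$. Also $g_n(x)\ge x$, strictly when $n\ge3$ and $0<x<1$. Moreover,
$$A'(q)=\Delta(2d+1)\beta_d\,(1-x(q)^2)^d, \tag{4}$$
so $A''<0$ on $(0,1)$.

**Proof for Lemma 3.1.** For odd $N$, the identities give $\frac{2\Delta}N(H-H_0)=\tau_{N-1}g_{N-1}/Q$. For even $N$, they give
$$\frac{2\Delta}N(H-H_0)=\frac1{g_{N-1}}-\frac{1-\tau_{N-2}}{g_{N-2}}=\frac{\tau_{N-2}\,(g_{N-1}-x)}{Q}.$$
Both numerators are positive for $0<x<1$. ∎

For the rest of this appendix write $g=g_{N-1}$, $w=1+\tau_{N-1}+xg$ and $h=1/\eta=g/w$.

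**Lemma A.1.** *On $(0,1]$, $w$ is increasing, $\eta$ is convex, and $h''\le0$ wherever $\eta'\le0$.*

**Proof.** Let $N$ be even. Then $w=1+xg$ is increasing, and $\eta=x+G$ with $G=1/g$. Concavity of $g$ gives $GG''\ge2G'^2$, so $\eta''\ge0$. Where $\eta'\le0$ we have $G'\le\eta'\le0$. There $\eta\eta''\ge GG''\ge2\eta'^2$, which is equivalent to $h''\le0$.

Let $N=2d+1$. Then $g'=2d\beta_d(1-x^2)^{d-1}$ and $\tau_{N-1}'=-xg'$, so $w'=g>0$. Hence $h'=g'/w-h^2$ and
$$h''=g''/w-gg'/w^2-2hh',$$
which is nonpositive where $h'\ge0$.

It remains to prove convexity for odd $N$. If $d=1$, then $\eta=3/(2x)+x/2$. If $d\ge2$, we use
$$g^3\eta''=g\,(-wg''-gg')+2wg'^2 .$$
Here $w\ge1$, $-g''\ge2(d-1)xg'$ and $g\le xg'(0)\le xd\le2(d-1)x$. So $-wg''\ge gg'$ and $\eta''\ge0$. ∎

**Proof for Lemma 3.2.** We have $\Psi=-2xd/(1-x^2)+2h'/h$. Define
$$\bar\Psi(x)=-\frac{2xd}{1-x^2}+2\,(h'/h)_+\ \ge\ \Psi(x).$$
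By Lemma A.1, $h'\ge0$ exactly on an initial interval, on which $h$ is concave. So $(h'/h)_+$ is nonincreasing, and $\bar\Psi$ decreases with slope at most $-2$.

As $x\to0$, $h'/h=g'/g-w'/w\to\infty$. As $x\to1$, $\bar\Psi\to-\infty$. Thus $\bar\Psi$ has a unique zero $x_N^*$. On $(0,x_N^*]$ we have $h'>0$, so $\Psi=\bar\Psi$ there. This proves the claims about signs, and also gives
$$\bar\Psi(x)\le-2(x-x_N^*)\qquad\text{for }x\ge x_N^*. \tag{5}$$
Finally, $h'/h\le g'/g\le1/x$. At the zero this yields $(x_N^*)^2\le1/(d+1)\le2/N$. ∎

## B Proof for Lemma 3.3

Let $\bar x$ minimize $\eta$ on $(0,1]$, and put $\omega(q)=\eta(\min\{x(q),\bar x\})^{-2}$. This weight is Lipschitz and lies between positive constants. Write
$$\omega u'=\psi-\pi,\qquad\text{where }\ \psi=\omega A',\quad \pi=\omega\,(CH)' .$$
We use one-sided derivatives at the kinks of $C$.

*The function $\pi$ is nondecreasing.* Where $x(q)\le\bar x$, it is a positive constant times $C'/H-C\,(1/H)'$. The differential of this expression is $(1/H)\,\mathrm dC'-C\,(1/H)''\,\mathrm dq$, which is nonnegative by Lemma A.1. Where $x(q)>\bar x$, the weight is constant and $C,H$ are nonnegative, nondecreasing and convex, so $CH$ is convex. At the junction, $\pi$ can only jump upward.

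*The function $\psi$ is decreasing.* By (4) and (5), on $[0,1)$,
$$(\log\psi)'(q)=2\Delta\bar\Psi(x(q))\le-4\Delta\,(x_L-x_N^*+2\Delta q)\le-\lambda q^{\kappa-2}.$$
Integrating gives $|\psi(r)-\psi(q^*)|\gtrsim a|r-q^*|^{\kappa-1}$ for all $r$. (If $a=0$ this is trivial.)

*Growth.* Optimality gives $\pi(q^*+)\ge\psi(q^*)$ if $q^*<1$, and $\pi(q^*-)\le\psi(q^*)$ if $q^*>0$. By the two monotonicity statements, $u'(r)$ has the sign of $q^*-r$, and $\omega(r)|u'(r)|\ge|\psi(r)-\psi(q^*)|$. With $\delta=|q-q^*|$,
$$\Gamma(q)\gtrsim\Big|\int_{q^*}^q|\psi(r)-\psi(q^*)|\,\mathrm dr\Big|\gtrsim a\delta^\kappa . \tag{6}$$

*Sensitivity.* For $r<q^*$ we have $\pi(r)\le\psi(q^*)$. Hence
$$C(q^*)H(q^*)=\int_0^{q^*}\frac{\pi}{\omega}\lesssim a .$$
So $C(q^*)\lesssim a$ and $|\sigma(q^*)|\lesssim a$.

Since $\psi$ is Lipschitz, the integral in (6) is also $\gtrsim|\psi(q)-\psi(q^*)|^2$. From $A'=\psi/\omega$ we get
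$$|A'(q)-a|\lesssim a\delta+\sqrt{\Gamma(q)} .$$
As $A'$ is monotone, $|A(q)-A(q^*)|\le\delta\max\{a,A'(q)\}$ obeys the same bound. Next,
$$(C(q)-C(q^*))H(q)=A(q)-A(q^*)+\Gamma(q)-C(q^*)\,(H(q)-H(q^*)).$$
Since $\Gamma=O(1)$, the difference $|C(q)-C(q^*)|$ obeys that bound too. The last claim now follows from
$$\sigma(q)-\sigma(q^*)=A'(q)-a-(C(q)-C(q^*))H'(q)-C(q^*)\,(H'(q)-H'(q^*)).\qquad∎$$

## C Setting up the rebates

We use the classical theorem that a polynomial positive on $(0,1)$ can be written as $\sum_{j=0}^na_jq^j(1-q)^{n-j}$ with all $a_j\ge0$, for some $n$ (see Powers and Reznick [2000]). Such a polynomial has a bounded nonnegative unbiased estimator from $n$ independent Bernoulli($q$) bits: output $a_j/\binom nj$ when $j$ of the bits equal one. Comparing a fresh truthful report with $\theta_i$ gives a Bernoulli($q_i$) bit.

*The first term of (3).* Let $\hat W$ be this estimator for $W(q_i)$. Given $n$ bits, consider $n$ answers with bias $x_H$ for the ones and $x_L$ for the zeros. Their advantage lies in $[x_L,1]$ and has mean $g_n(x(q_i))$. Multiplying two such quantities gives an unbiased estimator $\hat Q\in[x_L^2,1]$ of $Q(q_i)$. Using disjoint reports for $\hat W,\hat Q_1,\hat Q_2,\dots$, pay
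$$\frac{\theta_i}N\,\hat W\sum_{l=0}^{J-1}\prod_{s=1}^l(1-\hat Q_s).$$
This is nonnegative and $O(1)$. Its mean is $\frac{\theta_i}N\frac WQ\,(1-(1-Q)^J)$. Some $J=O(\log T)$ makes the error $O(1/T)$, and this takes $O(\log T)$ reports.

*The term $D$.* By Taylor's formula,
$$ND=(q_+-q_-)^2\int_0^1(1-s)\,(-A'')\big(sq_-+(1-s)q_+\big)\,\mathrm ds .$$
The first factor is the probability that two fresh reports both fall between $\theta_1$ and $\theta_2$. For the integral, draw $s$ uniformly. Compare each further report with the lower threshold with probability $s$, and with the higher one otherwise. The resulting bits have mean $sq_-+(1-s)q_+$, and $-A''$ is a polynomial positive on $(0,1)$. The product of the indicator, $(1-s)/N$ and the estimator of $-A''$ is a bounded nonnegative unbiased estimator of $D$. It uses $O(1)$ reports.

## D Proofs for Theorem 4.1 and Lemma 4.2

**Proof for Theorem 4.1.** Since $x_L\le\gamma_s\le1$, formula (2) gives
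$$0\le B_i(t)\le\frac{\theta_i}\Delta\Big(\sum_{l<k}(1-x_L)^l+\frac{(1-x_L)^k}{x_L}\Big)=\frac{\theta_i}{\Delta x_L}\le\bar B .$$
Test payments lie in $[0,\bar B]$ because $\bar B\ge2c_{\max}$. With Appendix C, this proves the claim about payments.

Fix a worker $i$ and any history, and let the others play honestly from then on. Their reports are i.i.d. draws from $F$ that $i$ cannot influence. The threshold $\theta_i$ is a function of the others' past reports. For $i\ge3$, so are $\theta_1$ and $\theta_2$. Once $i$ has answered a task, nothing he does later changes his payment for it.

*Regular rounds.* Condition on the past and on $i$'s cost and actions in round $t$. Let $z\in\{\pm x_L,\pm x_H\}$ be the bias of his answer. Every $j\in S_i$ has $\theta_j\ge\theta_i$, so there are three cases for the copy of $j$'s answer:

- If $c_j(t)\le\theta_i$, then $j$ works and the copy has bias $x_H$.
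- If $\theta_i<c_j(t)\le\theta_j$, then $j$ works and the noise reduces the bias to $x_L$.
- If $c_j(t)>\theta_j$, then $j$ does not work and the bias is $x_L$.

The law of the copies therefore does not depend on the other thresholds. Given all costs of the others, $i$ wins with probability $(1-\tau+z\gamma_t)/2$, where $\tau$ is the conditional probability that the copies are tied.

The variables $\gamma_t,\gamma_{t+1},\dots$ are i.i.d. with mean $\bar\gamma=g_{N-2}(x(q_i))$. Hence
$$E[B_i(t)\gamma_t]=\frac{\theta_i}\Delta\Big(\bar\gamma\sum_{l<k}(1-\bar\gamma)^l+(1-\bar\gamma)^k\Big)=\frac{\theta_i}\Delta .$$
His expected bonus is thus exactly
$$\tfrac12E[B_i(t)(1-\tau)]+\frac{z\,\theta_i}{2\Delta}. \tag{7}$$
The first term and the expected rebate depend only on $F$, $t$ and the others' past reports. By the second term, flipping never helps, and effort is worth exactly $\theta_i$. His own cost report plays no role.

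*Test rounds.* A worker who reported at most $\theta$ gains $\bar B\Delta x_j\ge c_{\max}$ from effort. He does best to work and answer truthfully, for a payoff of $\bar B(1+x_Hx_j)/2-c_i(t)$ beyond the base payment. A worker who reported more does best not to work, for a payoff of $\bar B(1+x_Hx_j)/2-\theta$.

A truthful report selects the larger payoff for every $\theta$. A false one loses $|\theta-c_i(t)|$ whenever $\theta$ lies between $c_i(t)$ and $\tilde c_i(t)$. The average loss in a test round is $(\tilde c_i(t)-c_i(t))^2/(2c_{\max})$.

*Conclusion.* Given the past and $c_i(t)$, worker $i$'s expected payoff from task $t$ is at most a function of $c_i(t)$ and the others' past reports. He cannot affect these variables. Honesty attains the bound, and a false report falls short of it by at least $(\tilde c_i(t)-c_i(t))^2/(2Tc_{\max})$. Summing over the remaining tasks shows that honesty is optimal at every reporting stage. The analysis above also shows that the prescribed effort and answer are optimal after any report.

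These comparisons hold for every past, so they do not depend on his beliefs about it. His beliefs about the others' current costs are given by $F$, since he has observed nothing about them. ∎

**Proof for Lemma 4.2.** In a regular round, (2) gives
$$E[B_i(t)(1-\tau)]=\frac{\theta_i}\Delta\cdot\frac{1-\tau_{N-2}(x(q_i))}{\bar\gamma}+O\big((1-x_L)^k\big).$$
Under honest play $Ez=x(q_i)$. So by (7), worker $i$'s expected bonus is $\theta_iH_0(q_i)/N+O((1-x_L)^k)$.

Given the past, the answers are correct independently. One worker exerts effort with probability $q_-$ and the rest with probability $q_+$. The accuracy of the vote is symmetric in the workers' effort probabilities and affine in each. It therefore equals
$$A(q_+)+\tfrac1NA'(q_+)(q_--q_+)=\tfrac1N\sum_iA(q_i)+D .$$
Test rounds contribute $O(1/T)$. Without rebates, then,
$$U_t=\tfrac1N\sum_iU_0(\theta_i)+D+O\big(1/T+(1-x_L)^k\big).$$
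The errors sum to $O(1)$ and $D\ge0$, which proves the second claim. Subtracting (3) proves the first, with an extra $O(m)$ from the last $m$ rounds. Neither proof in this appendix used how a threshold is computed from the reports. ∎

## E Facts needed for the regret bounds

Let $\xi(q)$ be the empirical cdf of $n\ge1$ independent uniform variables, minus $q$. Write $\|\xi\|$ for its supremum norm. For continuous $F$, almost surely $\hat F(\theta)=F(\theta)+\xi(F(\theta))$ for all $\theta$.

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that $P(\|\xi\|>y)\le2e^{-2ny^2}$. It gives $E\|\xi\|^2\le1/n$ and $E\|\xi\|^4\le1/n^2$. For a fixed $q^*$, put
$$Y(r)=\sup_{|q-q^*|\le r}|\xi(q)-\xi(q^*)|+r\|\xi\| .$$

**Lemma E.1.** *For $\kappa\in\{1,2,3\}$ and any constant $\lambda>0$,*
$$E\sup_{0\le r\le1}\big(Y(r)-\lambda r^\kappa\big)\lesssim n^{-\kappa/(2\kappa-1)} .$$

**Proof.** Let $1/n\le r\le2$. Take an interval of length $r'\le r$ in $[0,1]$ with an endpoint at $q^*$, and let $\nu$ be the number of sample points in it. Given $\nu$, these points are uniform on the interval. On the interval,
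$$|\xi(q)-\xi(q^*)|\le\frac\nu n\|\xi_\nu\|+\Big|\frac\nu n-r'\Big|,$$
where $\xi_\nu$ is the corresponding process for the $\nu$ rescaled points. We have $E\nu^2\le2(nr)^2$ and $E(\nu-nr')^4\le4(nr)^2$. Applying this on both sides of $q^*$ gives $EY(r)^4\lesssim(r/n)^2$.

Let $r_j=2^jn^{-1/(2\kappa-1)}$. Since $Y$ is nondecreasing and $(Y-y)_+\le Y^4/y^3$, the expectation in the lemma is at most
$$EY(r_0)+\sum_{j\ge0:\ r_j\le1}\frac{EY(r_{j+1})^4}{(\lambda r_j^\kappa)^3}\lesssim\sqrt{\frac{r_0}n}+\frac{r_0^{2-3\kappa}}{n^2}=2n^{-\kappa/(2\kappa-1)} .\qquad∎$$

## F Proofs for Theorems 4.3 and 4.5

**Proof for Theorem 4.3.** Let $\hat\theta$ be the empirical threshold of $n$ true costs, and let $\epsilon_n=E[U^*-U(\hat\theta)]$. Every threshold in the mechanism equals $\theta_1$ or $\theta_2$, so Lemma 4.2 gives
$$R(T)\le2\sum_{n<T}\epsilon_n+O(\log T).$$
Let $\hat U$ be (1) with $\hat F$ in place of $F$. Then $\sup|\hat U-U|\lesssim\|\xi\|$. Hence $\epsilon_n\lesssim n^{-1/2}$ and $R(T)=O(\sqrt T)$.

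Now let $F$ be concave and $P_L\ge p_N^*$. Put $\hat q=F(\hat\theta)$, $\delta=|\hat q-q^*|$ and $\Gamma=\Gamma(\hat q)$. Almost surely $\hat\theta=C(\hat q)$. Taylor's formula gives
$$\hat U(C(q))=u(q)+\sigma(q)\xi(q)+O(\|\xi\|^2).$$
Since $\hat\theta$ maximizes $\hat U$, Lemma 3.3 yields
$$\Gamma\le\sigma(\hat q)\xi(\hat q)-\sigma(q^*)\xi(q^*)+O(\|\xi\|^2)\le K\big(aY(\delta)+\sqrt\Gamma\,\|\xi\|+\|\xi\|^2\big).$$
We have $K\sqrt\Gamma\|\xi\|\le\Gamma/4+K^2\|\xi\|^2$. Also $\Gamma/4\ge K\lambda a\delta^\kappa$ for a small $\lambda$, by Lemma 3.3. Therefore
$$\Gamma/2\le Ka\big(Y(\delta)-\lambda\delta^\kappa\big)+O(\|\xi\|^2).$$
As $a=O(1)$, Lemma E.1 gives $\epsilon_n\lesssim n^{-2/3}$ for $\kappa=2$ and $\epsilon_n\lesssim n^{-3/5}$ for $\kappa=3$. Summing over $n$ finishes the proof. ∎

**Proof for Theorem 4.5.** The proof for Theorem 4.1 applies unchanged. By Lemma 4.2, it suffices to show $E(U^*-U_0(\hat\theta))_+\lesssim1/n$, where $\hat\theta$ maximizes the empirical version $\hat U_1$ of $U_1=(U+U_0)/2$.

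Since $P_H<1$, Lemma 3.1 and (4) give a constant $\lambda_0>0$ with $H-H_0\ge2\lambda_0$ and $A'\ge\lambda_0$ on $[0,1]$. Let $\theta^*$ maximize $U$. Put $q^*=F(\theta^*)$, $\hat q=F(\hat\theta)$, $\delta=|\hat q-q^*|$ and $\Sigma=\hat\theta+\theta^*$. With $q=F(\theta)$,
$$\hat U_1(\theta)-U_1(\theta)=A'(q)\xi(q)+O(\theta\|\xi\|+\|\xi\|^2).$$
Consequently
$$U_1(\theta^*)-U_1(\hat\theta)\le\mathcal E:=K\big(Y(\delta)+\Sigma\|\xi\|+\|\xi\|^2\big). \tag{8}$$
Since $U_1(\theta)-U(\theta)=U_0(\theta)-U_1(\theta)\ge\lambda_0\theta$, this gives $U^*-U_0(\hat\theta)\le\mathcal E-\lambda_0\Sigma$.

If $\hat q\ge q^*$, then $U(\hat\theta)\le U(\theta^*)$ implies $\lambda_0\delta\le A(\hat q)-A(q^*)\lesssim\Sigma$. If $\hat q<q^*$, then (8) implies $\lambda_0\delta\le A(q^*)-A(\hat q)\lesssim\Sigma+\mathcal E$. In both cases $\lambda_0\Sigma/2\ge\lambda\delta-O(\mathcal E)$. Thus
$$U^*-U_0(\hat\theta)\le\big(KY(\delta)-\lambda\delta\big)+\Sigma\big(K\|\xi\|-\lambda_0/2\big)+K\|\xi\|^2 .$$
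The middle term is at most $2c_{\max}K^2\|\xi\|^2/(2\lambda_0)$. The positive part of the first term has expectation $O(1/n)$, by Lemma E.1 with $\kappa=1$. ∎

## G Proof for Theorem 4.4

We construct three nearby distributions $F_-,F_0,F_+$. Along them the benchmark has a large second difference, whereas the utility of any mechanism has a small one.

**Step 1: a nearly flat optimum.** Put $s_0=A'(0)/H(0)>0$ and $s_1=\max A'/\min H\ge s_0$. By (4), $\max A'<N\Delta/2$, and $H\ge N/(2\Delta)$. So $s_1<\Delta^2\le c_{\max}$. Fix constants $\Lambda>5$ and $0<\varepsilon\le s_0/16$ with $c_{\max}(1-5/\Lambda)>s_1+2\varepsilon$. Choose
$$(\rho,\mu)=\begin{cases}(T^{-1/3},\ 1),&P_L>p_N^*,\\ (T^{-1/5},\ T^{-1/5}),&P_L=p_N^*,\\ (\rho_0,\ T^{-1/2}),&P_L<p_N^*,\end{cases}$$
where $\rho_0$ is a sufficiently small constant. In every case $\mu^2\rho^3\le1/T$ and $\mu\rho^2=\Omega(T^{\alpha-1})$.

Let $\ell(q)=(A(q)-A(\rho))/H(q)$, so that $\ell(q)\le s_1q$ on $[0,1]$. On $[0,2\Lambda\rho]$,
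$$\ell'=s_0+O(\rho),\qquad \ell''=2\Delta s_0\Psi(x_L)+O(\rho).$$
By Lemma 3.2, in each of the three cases there is a constant $K_0$ such that
$$C_2(q)=\ell(q)+K_0\mu(q-3\rho)^2$$
satisfies $C_2''\ge\mu$ on that interval. Define also
$$C_1(q)=\varepsilon(q+q^2),\qquad C_3(q)=c_{\max}\frac{q-5\rho}{1-5\rho}-\varepsilon q(1-q).$$
For $q\ge\Lambda\rho$ we have $C_3(q)\ge(s_1+\varepsilon)q$. So for small $\rho$, $C_3$ dominates $C_1$ and $C_2$ on $[\Lambda\rho,2\Lambda\rho]$. We can therefore define a strictly convex function by
$$C=\max\{C_1,C_2,C_3\}\ \text{ on }[0,2\Lambda\rho],\qquad C=C_3\ \text{ on }[\Lambda\rho,1].$$
Since $C_2(q)=s_0(q-\rho)+O(\rho^2)$ on $[0,2\Lambda\rho]$, we have $C(0)=0$, and $C=C_2$ on $[2\rho,4\rho]$. Moreover $C$ is increasing, $C(1)=c_{\max}$, and $C\ge\ell$ everywhere.

Hence $F_0=C^{-1}$ is a strictly concave cdf on $[0,c_{\max}]$. Under $F_0$,
$$u(q)=A(\rho)-bN-H(q)\big(C(q)-\ell(q)\big).$$
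This is maximized at $3\rho$, and on $[2\rho,4\rho]$ it falls short of its maximum by $O(\mu(q-3\rho)^2)$.

**Step 2: two perturbations.** Let $c_0=C(3\rho)$ and $r=s_0\rho/2$. The interval $[c_0-r,c_0+r]$ lies inside $C([2\rho,4\rho])$. On it, $1/(2s_0)\le F_0'\le2/s_0$ and $F_0''\le-\mu/(2s_0)^3$. With $\phi(y)=y\,(1-y^2)_+^3$, set
$$F_\pm(c)=F_0(c)\pm\lambda\mu r^2\phi\big((c-c_0)/r\big).$$
For a small constant $\lambda$, these are strictly concave cdfs. Their densities relative to $F_0$ are $1\pm\zeta$, where $E_0\zeta=0$ and, again for small $\lambda$,
$$\chi:=E_0\zeta^2\le K\lambda^2\mu^2r^3\le\frac1{100NT}.$$

When $q$ and $c$ are $O(\rho)$, the derivative of $A(q)-cH(q)$ in $q$ is at least $A'(0)/2$. Evaluating (1) under $F_\pm$ at $c_0\pm yr$, for $0<y<1$, gives
$$U^*(F_\pm)\ge U^*(F_0)+\mu r^2\big(\tfrac12A'(0)\lambda\phi(y)-Ky^2\big).$$
Taking $y$ to be a small constant, we obtain $U^*(F_\pm)\ge U^*(F_0)+G$ with $G=\Omega(T^{\alpha-1})$.

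**Step 3: no mechanism tracks all three.** Fix $t$ and the complete history before round $t$. Let $U_t^+,U_t^0,U_t^-$ be the values of $U_t$ at this history under the three distributions. Neither the mechanism nor the strategies depend on $F$. So these are expectations of one function of $n\le N(m_T+1)$ fresh costs, and that function is bounded by $M_T$. Also $n\le NT$, so $n\chi\le1$. By orthogonality,
$$E_0\Big(\prod_{j=1}^n(1+\zeta_j)+\prod_{j=1}^n(1-\zeta_j)-2\Big)^2=4\sum_{k\ge2\text{ even}}\binom nk\chi^k\le4(n\chi)^2 .$$
Thus $|U_t^++U_t^--2U_t^0|\le2M_Tn\chi=o(T^{-2/3})$, which is at most $G$ for large $T$. Together with Step 2, this gives at every history
$$|U_t^+-U^*(F_+)|+|U_t^--U^*(F_-)|+2\,|U_t^0-U^*(F_0)|\ge G. \tag{9}$$

The law of the history under $F_\pm$ is within total variation distance $\frac12\sqrt{(1+\chi)^{NT}-1}<1/4$ of its law under $F_0$. The three laws therefore have a common part of mass at least $1/2$. Integrating (9) against this part and summing over $t$ gives
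$$R_{F_+}(T)+R_{F_-}(T)+2R_{F_0}(T)\ge TG/2=\Omega(T^\alpha).\qquad∎$$

## H Proof for Proposition 4.6

Neither variant uses test rounds.

**(a)** Extend $F$ by $1$ beyond $c_{\max}$, and let
$$v(c)=\frac{c}{\Delta\, g_{N-2}(x(F(c)))}.$$
The denominator is concave and positive at $0$, so $v$ is continuous and strictly increasing. Ask each worker for $v(c_i(t))\in[0,\bar B]$ in place of his cost, and let $V$ be the cdf of this quantity. If $B=v(\theta)$ and $q=V(B)$, then $q=F(\theta)$ and $\theta=B\Delta g_{N-2}(x(q))$. So (1) becomes
$$A(V(B))-B\tilde H(V(B))-bN,\qquad\text{where }\ \tilde H(q)=\Delta g_{N-2}(x(q))H(q).$$

Run Steps 1, 2 and 4 on these reports, with $\tilde H$ in place of $H$. This yields thresholds $B_i$, and we post $B_i$ itself as worker $i$'s bonus. Put $\theta_i=v^{-1}(B_i)$. When the others follow the prescribed strategy, the copies in his panel have bias $x(F(\theta_i))$. Effort is then worth exactly $\theta_i$, and his expected bonus is $\theta_iH_0(q_i)/N$.

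For the rebate, write the main terms of (3) as a function of the posted bonuses and $V$. Evaluate it at the empirical cdf of another worker's past reports. The result is nonnegative, and its expected absolute error is $O(t^{-1/2})$.

As in Appendix D, no worker can affect his own future payoffs, so the strategies form an equilibrium. The first part of the proof for Theorem 4.3 gives $R(T)=O(\sqrt T)$.

**(b)** Compute $\theta_1,\theta_2$ as in Step 1. Let $j$ be the worker other than $i$, and let $\hat q_i$ be the empirical cdf of $j$'s past reports at $\theta_i$ (zero in round 1). Put $x_j=x_H$ if $\tilde c_j(t)\le\theta_j$, and $x_j=x_L$ otherwise. In addition to $b$, pay worker $i$
$$\frac{\theta_i}{\Delta x_j}\Big(\mathbf 1\{\text{the answers agree}\}-\frac{1+x_Lx_j}2\Big)+\theta_i\Big(\frac{H(\hat q_i)}2-\hat q_i\Big).$$
If $j$ is honest, the first term has mean $\theta_i(z-x_L)/(2\Delta)$, whatever $\theta_j$ is. So honesty is an equilibrium, as in Appendix D.

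Under honest play, the expected payment beyond $b$ is $\theta_iH(q_i)/2+O(|\hat q_i-q_i|)$. For two workers the vote has accuracy $(A(q_1)+A(q_2))/2$. Hence
$$E\,\big|U_t-\tfrac12\big(U(\theta_1)+U(\theta_2)\big)\big|=O(t^{-1/2}),$$
and the same argument gives $R(T)=O(\sqrt T)$. ∎
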